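# Generation-Free Sequential Monte Carlo: Streaming Resampling and Wall-Clock Bounds under Outcome-Dependent Runtimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo (SMC) samplers, including those used for approximate Bayesian computation (ABC), resample once per generation and therefore wait for their slowest simulation. Without this barrier, runtimes decide which particles are seen first, and runtimes can depend on the simulated outcome.

We introduce *streaming resampling*, which branches each result on arrival against the total weight its level has received so far. Consider any fixed sequence of $J$ kernels with bounded weights. For every order of execution, the completed run gives unbiased unnormalized estimates. Its asymptotic posterior mean squared error is at most that of synchronous multinomial SMC with the same population parameter $N$.

Now take $W$ identical workers with no coordination cost, and let $N$ be large relative to $cW$ and $cJ\log(2J)$, where $c$ is a stability constant. Outside an event of small probability, the expected simulation work is at most about that of synchronous SMC. The error at a deadline is at most a Monte Carlo term plus the posterior probability that one trajectory outlasts the time left after that work.

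For models with mean pass time $m$ and trajectory-time quantile $\tau$, this gives accuracy $\delta$ in time of order $cJm/(W\delta^2)+\tau$. In an explicit parameter range, which requires $W\le J/\delta^2$, no black-box algorithm improves on this worst-case time by more than a universal constant. With many workers, algorithms that keep a bounded number of generations open can be slower by a factor of order $J$, even if they discard stragglers.

## 1 Introduction

ABC fits a simulator to data by favoring parameters whose simulations resemble the observations. Its sequential versions reach a small bandwidth through a ladder of easier targets. Before moving up the ladder they normalize the weights of a whole population, so every generation ends with workers waiting for a few long simulations.

Herold, Götz and Schug (2026) measured this loss and built a sampler that avoids it by proposing from the $k$ best results received so far. They prove that its estimate tracks a posterior tilted by a fidelity ratio. The influence of runtimes on the proposals is absorbed into that ratio, and no error rate is given. This influence can be decisive. In a two-mode example with many more workers than archive members, we show that the archive loses a mode whose only disadvantage is that it takes three times as long to simulate.

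Two questions follow. Can the barrier be removed without statistical loss when runtimes depend arbitrarily on outcomes? If it can, how much wall-clock time does inference require?

We answer both for SMC with a given ladder of kernels and bounded weights. The method rests on one observation: a partial sum of nonnegative weights never exceeds the full sum. A sampler that normalizes by the running *total* may give an early particle too many descendants, but in expectation it never gives any particle too few. Scheduling low levels first then keeps the excess small.

We make four contributions:

1. A generation-free sampler that is unbiased, obeys a finite-sample variance bound, and asymptotically does at least as well as multinomial SMC, for every order of execution (C1, Theorem 1).
2. Bounds on its work and its error at a deadline, for outcome-dependent runtimes on $W<N/(2c)$ identical workers (C2, Theorem 3).
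3. The minimax wall-clock time of black-box algorithms, up to universal constants in a stated parameter range. The sampler attains it (C3, Theorem 4).
4. Lower bounds for the alternatives. Generations with timeouts or bounded look-ahead can lose a factor of order $J$, and a top-$k$ archive can lose a mode (C4, Theorem 5 to Proposition 7).

## 2 Background and Related Work

Let $\theta$ be a parameter with prior $\pi$, let $\rho$ be the discrepancy of a simulation, and let $K_\epsilon$ be a hard or Gaussian ABC kernel. The ABC posterior is the $\theta$-marginal of the law proportional to

$$\pi(\theta)\,p(\rho\mid\theta)\,K_\epsilon(\rho).\tag{1}$$

**Sequential ABC and resampling.** The sampler of Del Moral, Doucet and Jasra (2012) follows (1) along bandwidths $\epsilon_1>\dots>\epsilon_J$ by reweighting, resampling and applying Markov moves. Like particle filtering and multilevel splitting, it approximates a Feynman–Kac model (Del Moral, 2004), and we work at that level of generality.

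Asymptotic variances for synchronous SMC are given by Del Moral (2004) and Chopin (2004). Cérou, Del Moral and Guyader (2011) and Schweizer (2012) give finite-sample bounds under stability conditions. Whiteley, Lee and Heine (2016) reduce the interaction between particles but keep synchronous steps.

**Sampling without a barrier.** The closest method is the particle cascade (Paige et al., 2014), which compares each arrival with the running *average* weight at its level. It is unbiased. Its error analysis treats the arrival order as a random permutation, and its authors report population explosions when the order persists across levels.

Miasojedow, Niemiro and Startek (2017) identify the underlying conflict: dividing by a generation's total weight stabilizes the population but prevents independent execution. They suggest tentative intensities corrected by thinning and superposition. Look-ahead scheduling for ABC (Alamoudi et al., 2024) overlaps adjacent generations. Anytime Monte Carlo (Murray, Singh and Lee, 2021) corrects the length bias of interrupted Markov moves and keeps a collective resampling step.

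**Complexity bounds.** Recent work bounds the particles or oracle calls used by SMC and related samplers (Le Fay, Chopin and Vihola, 2026; Golowich et al., 2026; Zhu and Lu, 2026). Our question concerns elapsed time. It is the analogue for inference of the one Tyurin and Richtárik (2023) answered for parallel stochastic optimization.

**Ingredients taken from elsewhere.** Randomized rounding of offspring numbers is classical (Crisan, Del Moral and Lyons, 1999), as is branching against running normalizers (Grassberger, 1997). Our queue update is a form of weighted reservoir sampling (Chao, 1982). The idea that prefix information can only cause oversampling appears in online row sampling (Cohen, Musco and Pachocki, 2016). The division of time into work and critical path is due to Graham (1966). To our knowledge, the order-independent variance bound and the resulting wall-clock guarantees are new.

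## 3 Method

### 3.1 Overview

Each level of the ladder keeps a running total of weight and a queue of *tickets*. A ticket is a request to move one particle to that level. A returning result is added to its level's total and immediately issues tickets for the next level. Tickets already in that queue are thinned, because they were issued against a smaller total. No level is ever closed, and no running simulation is interrupted.

### 3.2 Levels and calls

Level $0$ has a single state $*$. A level-$j$ *call* from a state $x$ draws $y\sim M_j(x,\cdot)$. The output determines a weight factor $G_j(y)\in[0,1]$ and a runtime $D_j(y)\in[0,\infty)$, so the two may depend on each other in any way. States record their ancestry, and $\Lambda(y)=D_1+\dots+D_j$ is the total runtime along the trajectory ending in $y$.

Write $Q_jf=M_j(G_jf)$ and $Q_{j,\ell}=Q_{j+1}\cdots Q_\ell$, with $Q_{j,j}$ the identity. The targets are

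$$\gamma_j(f)=Q_{0,j}f(*),\qquad Z_j=\gamma_j(1),\qquad \pi_j=\gamma_j/Z_j .$$

For ABC, $M_1$ draws $(\theta,\rho)$ from the prior predictive and $G_1=K_{\epsilon_1}(\rho)$. For $j\ge2$, $M_j$ is any move that preserves (1) at bandwidth $\epsilon_{j-1}$, and $G_j=K_{\epsilon_j}(\rho)/K_{\epsilon_{j-1}}(\rho)$, with $0/0=0$. One move may run many simulations. Under $\pi_J$, the final parameter follows the ABC posterior at $\epsilon_J$.

### 3.3 Update loop

Fix an integer $N\ge1$. Start with totals $S_0=1$ and $S_1=\dots=S_J=0$, and with $N$ level-1 tickets whose parent is $*$.

**Algorithm 1: streaming resampling**

*Launch* a waiting level-$j$ ticket with parent $x$:

1. Remove the ticket and store its launch weight $v=S_{j-1}/N$.
2. Start the call $y\sim M_j(x,\cdot)$.

*Deliver* a level-$j$ call $(y,v)$:

3. Set $w=vG_j(y)$. If $w=0$, do nothing further.
4. Record the particle $(y,w)$. Set $S^{\rm old}=S_j$ and then $S_j\leftarrow S_j+w$.
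5. If $j<J$, keep each waiting level-$(j+1)$ ticket independently with probability $S^{\rm old}/S_j$.
6. If $j<J$, add $\lfloor Nw/S_j+U\rfloor$ level-$(j+1)$ tickets with parent $y$, where $U$ is uniform on $[0,1)$.

### 3.4 The posterior estimate

Once no tickets or calls remain, set

$$\widehat\gamma_j(f)=\sum_{\text{level-}j\text{ particles}}w\,f(y),\qquad \widehat\pi(f)=\frac{\widehat\gamma_J(f)}{\widehat\gamma_J(1)}.$$

We put $\widehat\gamma_0(1)=1$, and $\widehat\pi(f)=0$ if there is no final particle. The estimates $\widehat\gamma_J^T$ and $\widehat\pi^T$ use only the particles delivered by time $T$.

## 4 Theoretical Analysis

Two constants describe a model:

$$c=\max_{1\le j\le\ell\le J}\frac{Z_{j-1}}{Z_\ell}\,\sup_y\,G_j(y)\,Q_{j,\ell}1(y),\qquad m=\sum_{j=1}^J\pi_{j-1}(M_jD_j).\tag{2}$$

The *stability constant* $c$ compares the largest future contribution of a call with the average one. It satisfies $1\le c\le1/Z_J$. The *pass time* $m$ is the simulation time per particle of ideal synchronous SMC. We also write

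$$\sigma^2(f)=\sum_{j=1}^J\frac{Z_{j-1}}{Z_J^2}\,\gamma_j\big(G_j(Q_{j,J}f)^2\big),\qquad \psi(x)=\exp\Big(-\frac{Nx^2}{60\,cJ}\Big).$$

Here $\sigma^2(f-\pi_J(f))$ is the asymptotic variance of synchronous SMC with multinomial resampling (Del Moral, 2004; Chopin, 2004). The proofs are in Appendix A.

**Assumption 1 (model).** The kernels and the measurable functions $G_j,D_j$ of §3.2 are fixed, and $Z_J>0$.

**Assumption 2 (execution).** The run is a sequence of indivisible launches and deliveries, continued until no ticket or call remains. Each operation uses fresh randomness. The choice of the next operation may depend on independent external randomness and on everything drawn so far, including the outputs of undelivered calls.

**Assumption 3 (machine).** There are $W$ identical workers. A call occupies one worker for time $D_j(y)$ and is then delivered. Bookkeeping takes no time. Whenever a worker is free and a ticket is waiting, the worker launches a ticket of the lowest waiting level. Ties are broken by a fixed rule.

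Assumption 2 allows an adversary who inspects results before deciding when to release them. It therefore covers slow workers and delayed messages. Assumption 3 specifies one such schedule and is needed only for statements about work and time.

**Theorem 1 (accuracy under every schedule).** *Let Assumptions 1 and 2 hold, and let $f$ be bounded and measurable.*

*(a) For every $N$, $\mathbb E\,\widehat\gamma_J(f)=\gamma_J(f)$.*

*(b) If $N>cJ$ and $|f|\le1$, then with $\kappa=cJ/(N-cJ)$,*

$$\operatorname{Var}\frac{\widehat\gamma_J(f)}{Z_J}\le\frac{\sigma^2(f)+cJ\kappa}{N}\le\kappa .$$

*(c) If $0\le f\le1$ and $0<\eta\le\frac12$, then $\mathbb P\big(|\widehat\pi(f)-\pi_J(f)|>2\eta\big)\le(2J+2)\psi(\eta)$.*

*(d) Uniformly over the schedules of Assumption 2,*

$$\limsup_{N\to\infty}N\,\mathbb E\big(\widehat\pi(f)-\pi_J(f)\big)^2\le\sigma^2\big(f-\pi_J(f)\big).$$

Running averages do not have this property. Let the $G_j$ be independent fair bits, and let the survivors at each level arrive before the failures. The particle cascade then gives each survivor exactly one child, so with $N$ initial particles its estimate of $Z_J$ has relative variance $(2^J-1)/N$. This model has $c=2$, and Theorem 1 gives at most $2J/(N-2J)$ for $N>2J$.

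**Corollary 2 (tuning from the history).** *Let Assumption 2 hold. Suppose each pair $(M_j,G_j)$ is chosen from the history before the first level-$j$ launch. Suppose also that the resulting model always lies in a fixed finite set $\mathcal A$ of models satisfying Assumption 1 with stability constant at most $c$. Then Theorem 1(c) holds for the chosen model, with the probability bound multiplied by $|\mathcal A|$.*

An unfavorable schedule can make many more than $NJ$ calls. The next theorem shows that serving low levels first prevents this, and it bounds the effect of a deadline.

**Theorem 3 (work and deadline).** *Let Assumptions 1–3 hold. Fix a measurable $f$ with $0\le f\le1$, a time $\tau\ge0$, and $\eta,\beta\in(0,\frac12]$ such that*

$$s:=1-\beta-2cW/N>0 .$$

*Let $B$ be the total simulation time of the run divided by $W$. There is an event $E$ with $\mathbb P(E^c)\le2J\psi(\beta)+6\psi(\eta)$ and the following properties.*

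*(a) For every level $j$ and measurable $\varphi\ge0$,*

$$\mathbb E\Big[\mathbf 1_E\sum_{\text{level-}j\text{ calls}}\varphi(y)\Big]\le\frac Ns\,\pi_{j-1}(M_j\varphi).$$

*In particular, $\mathbb E[B\mathbf 1_E]\le Nm/(sW)$.*

*(b) On $E$, simultaneously for all $T\ge B+\tau$,*

$$\big|\widehat\pi^T(f)-\pi_J(f)\big|\le3\eta+\pi_J(\Lambda>\tau).\tag{3}$$

*(c) The probability that $E$ holds and the run lasts beyond $B+\tau$ is at most $(N/s)\sum_j\pi_{j-1}M_j(\Lambda>\tau)$.*

When $N\gg cW+cJ\log(2J)$, one can take $s$ close to one while $E$ remains very likely. The work bound is then that of synchronous SMC, shared evenly among the workers. Stragglers enter (3) once, through the runtime of a single posterior trajectory.

**The deadline term is unavoidable.** A trajectory with $\Lambda>T$ cannot be completed by time $T$ on any number of workers. In every model, a weighted sample of final states produced by time $T$ therefore misses an event of posterior probability $\pi_J(\Lambda>T)$. The bound (3) contains the same tail, with constant one, shifted by the work per worker.

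**What $c$ is for multimodal ABC.** A small $c$ does not require moves between modes. Suppose the $(\theta,\rho)$-space splits into modes that the moves never leave, and that:

- from a state with $G_j>0$ in mode $A$, the move $M_{j+1}$ is dominated by $a\,\pi_j(\cdot\mid A)$ as a law of $(\theta,\rho)$;
- $\pi_\ell(A)\le g\,\pi_j(A)$ for $1\le j\le\ell$;
- $Z_j/Z_{j-1}\ge r$ at every level.

Invariance gives $Q_{j,\ell}1\le aZ_\ell\pi_\ell(A)/(Z_j\pi_j(A))$ at such states, so $c\le ag/r$. This bound involves neither the runtimes nor the final bandwidth.

## 5 Optimality and Comparisons

A *black-box algorithm* has $W$ workers. It may start a level-$j$ call from any returned level-$(j-1)$ state, or from $*$ when $j=1$, and it may suspend or abort calls. A call uses one worker at a time and reveals its output only after running for time $D_j$. The algorithm makes finitely many calls, and all other computation is free.

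Given $f$ with values in $[0,1]$, the algorithm is *$\delta$-accurate by time $T$* if it reports by then a number within $\delta$ of $\pi_J(f)$ with probability at least $3/4$.

### 5.1 The optimal wall-clock time (C3)

Consider all pairs of a function $f$ and a $J$-level model with stability constant at most $c$, pass time at most $m$, and $\pi_J(\Lambda>\tau)\le\delta/4$. Let $T^\star$ be the infimum of the times by which one black-box algorithm is $\delta$-accurate on all of them.

**Theorem 4 (minimax time).** *Let $0<\delta\le\min\{1/9,(1+\log J)^{-1/2}\}$ and $W\le J/\delta^2$. Under Assumptions 1–3, Algorithm 1 with $N=\lceil5000\,cJ/\delta^2\rceil$ is $\delta$-accurate on this class by time*

$$C\,\frac{cJm}{W\delta^2}+\tau,\tag{4}$$

*where $C$ is universal. If also $c\ge4$ and $0<m\le\tau\le m/(3\delta)$, then*

$$T^\star\ge\max\Big\{\frac{cJm}{800\,W\delta^2},\ \tau\Big\}.$$

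*In this range, $T^\star$ is therefore of order $cJm/(W\delta^2)+\tau$.*

The sampler uses no information about runtimes. With more than $J/\delta^2$ workers it can leave the surplus unused. Its time is then $O(cm+\tau)$, which is within a factor $O(c)$ of the lower bound.

### 5.2 What generations cost (C4)

A black-box algorithm *keeps $L$ generations open* if it maintains a nondecreasing integer counter $i$, runs only calls of levels $i,\dots,i+L-1$, and discards unfinished calls of lower levels. It may advance the counter adaptively. The case $L=1$ includes barriers with or without timeouts, and $L=2$ allows one generation of look-ahead.

**Theorem 5 (cost of generations).** *Let $J\ge16$ and $1\le L\le J/4$. Let $F$ be a runtime distribution, and suppose $q>0$ satisfies*

$$20\delta/\sqrt J\le F([q,\infty))\le1/J .$$

*Consider the models with $G_j\equiv1$ and independent runtimes of law $F$, with all $f$ valued in $[0,1]$. On any number of workers, no algorithm that keeps $L$ generations open is $\delta$-accurate on all of them by time $Jq/(4L)$.*

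Such an algorithm pays for a high runtime quantile on the order of $J/L$ times. Streaming resampling pays once, for a quantile of the sum.

**Corollary 6 (separation).** *Let $J\ge16$, $1\le L\le J/4$, $0<\delta\le1/(800J)$ and $W=\lfloor J/\delta^2\rfloor$, and consider the models of Theorem 5.*

*(a) For unit exponential runtimes, Algorithm 1 is $\delta$-accurate by time $O(J+\log(1/\delta))$. Keeping $L$ generations open requires time $\Omega((J/L)\log(1/\delta))$.*

*(b) For a suitable two-point runtime law, the ratio of the two times is $\Omega(J/L)$.*

### 5.3 A top-$k$ archive can lose a slow mode (C4)

Take a uniform prior on $[0,1]$. For $\theta<\frac12$, the simulator returns $\rho=|\theta-\frac14|$ after time $1$. Otherwise it returns $\rho=|\theta-\frac34|$ after time $3$. At every bandwidth, the ABC posterior gives each half mass $\frac12$.

**Proposition 7 (loss of a slow mode).** *Run the sampler of Herold et al. (2026) on this model with the Gaussian kernel and with fixed $k\ge2$, perturbation scale and snapshot count. Suppose that:*

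- *its absolute variance jitter is $W^{-4}$, in place of a fixed numerical constant;*
- *its bandwidth is always at least half the current $k$-th smallest discrepancy;*
- *all results completed at a given instant reach every worker before the next proposals.*

*Stop at a time $T_W\in[3,e^W]$, and compute their posterior estimate with the $k$-th smallest discrepancy as bandwidth. Then the estimated mass of the slow half tends to zero in probability as $W\to\infty$.*

The slow results come from the prior, but on arrival they compete with fast results from an already refined proposal. The proposition concerns $W\gg k$. It contradicts neither the experiments of Herold et al. nor their theorem, which describes a tilted limit at fixed $W$.

For comparison, take the hard kernel with $\epsilon_j=2^{-j-2}$. Let move $j$ propose uniformly within $2\epsilon_{j-1}$ of the current parameter until it finds a point of $[0,1]$ with $\rho\le\epsilon_{j-1}$. The output is uniform on the current mode's acceptance interval, so $c=2$ and Theorem 1 applies for any runtime ratio.

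## 6 Discussion

The results suggest three rules for asynchronous sequential samplers.

*Normalize by totals.* An early average can be too high or too low, depending on which results are fast. An early total can only be too low, so its cost appears as extra work while the variance bound is preserved.

*Judge a late result at its own level.* A simulation launched from an early proposal should be compared with others of its level. Comparing it with the current best particles produces Proposition 7, and discarding it produces Theorem 5.

*Serve the lowest level first.* When a ticket is launched, at most $W$ calls are outstanding below it. The total used for its weight is then already close to its final value.

## 7 Limitations

The variance and timing results assume a fixed ladder and fixed kernels. Corollary 2 extends only the concentration bound, and only to tuning within a finite family. The method uses Markov moves and does not repair the archive-based importance sampler itself. The constant $c$ is a supremum and can be large when moves mix poorly within modes.

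Exact unbiasedness holds for the completed run. At a deadline, (3) applies instead. The timing results ignore coordination, which Herold et al. found important for very cheap simulators, and they control work only in expectation on a likely event.

The lower bounds concern black-box access to the kernels. They do not constrain methods that exploit further structure, such as smoothness in $\theta$. We have not optimized the constants, and we report no experiments.

## 8 Conclusion

Streaming resampling removes the generation barrier from SMC with fixed kernels and bounded weights. It keeps unbiasedness and the classical asymptotic variance bound under every order of execution. In the range of Theorem 4, the time required for inference is, up to constants, the work per worker plus a quantile of one trajectory's runtime, and the sampler attains it. Algorithms that close generations in order can miss this time by a factor proportional to the length of the ladder.

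## Appendix A: Proofs

### A.1 Setting

Let $\mathcal F_n$ contain the external randomness and everything drawn in the first $n$ operations. Following Herold et al., we count a call's output as drawn at launch. The choice of operation $n+1$ is then $\mathcal F_n$-measurable.

A delivery creates at most $N$ tickets, so level $j$ has at most $N^j$ calls. The number of operations and all weights are thus bounded by deterministic constants. Processes are held constant after the run ends.

Fix a level $\ell$ and a bounded measurable function $\varphi$ of level-$\ell$ states. Put

$$g_\ell=\varphi,\qquad g_j=G_j\,M_{j+1}g_{j+1}\quad(1\le j<\ell).$$

The *items* present at a given moment, and their *values*, are as follows.

| Item | Value |
|---|---|
| waiting ticket of level $j\le\ell$ with parent $x$ | $(S_{j-1}/N)\,M_jg_j(x)$ |
| undelivered call $(y,v)$ of level $j\le\ell$ | $v\,g_j(y)$ |
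| delivered call $(y,v)$ of level $\ell$ | $v\,\varphi(y)$ |

Let $Y_n$ be the total value after $n$ operations. Then

$$Y_0=\gamma_{\ell-1}(M_\ell\varphi),\qquad Y_\infty=\sum_{\text{level-}\ell\text{ calls}}v\,\varphi(y).$$

For $\varphi=G_\ell f$ we have $g_j=G_jQ_{j,\ell}f$, $Y_0=\gamma_\ell(f)$ and $Y_\infty=\widehat\gamma_\ell(f)$.

**Lemma 8 (conservation of value).** *The process $(Y_n)$ is a martingale.*

*Proof.* Items change in only three ways.

(L) A launch replaces a ticket of value $a=vM_jg_j(x)$ by a call of the same level with value $vg_j(y)$, where $y\sim M_j(x,\cdot)$. The new value has conditional mean $a$.

(T) At a level-$j$ delivery with $j<\ell$ and $w>0$, a waiting level-$(j+1)$ ticket of value $a$ survives with probability $S^{\rm old}/S_j$. If it survives, its value becomes $aS_j/S^{\rm old}$. If $S^{\rm old}=0$, there is no such ticket.

(R) At the same delivery, the call of value $a=wM_{j+1}g_{j+1}(y)$ is replaced by $K=\lfloor\alpha+U\rfloor$ tickets of level $j+1$, where $\alpha=Nw/S_j$. Each has value $a'=a/\alpha$, and $K$ has conditional mean $\alpha$.

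The changes within one delivery are conditionally independent. A delivery below level $\ell$ with $w=0$ removes an item of value zero. Deliveries at level $\ell$ and operations above that level change no value. Every change preserves the conditional mean. ∎

**Lemma 9 (variance).** *For bounded measurable $f$,*

$$\operatorname{Var}\widehat\gamma_\ell(f)\le\frac1N\sum_{j=1}^{\ell}\mathbb E\Big[\widehat\gamma_{j-1}(1)\,\widehat\gamma_j\big(G_j(Q_{j,\ell}f)^2\big)\Big].$$

*Proof.* Take $\varphi=G_\ell f$. Let $V_n$ be the sum of the squared values of the waiting tickets of level at most $\ell$, plus the sum of $(vg_j(y))^2$ over all calls of level at most $\ell$ launched so far. Delivered calls remain in this sum.

In (L) and (T), a value $a$ is replaced by a random value $A$ with mean $a$. Its conditional variance $\mathbb EA^2-a^2$ equals the expected increase in $V$.

In (R), the conditional variance is $\operatorname{Var}(K)\,a'^2\le\alpha a'^2$. The right side is the expected increase in $V$.

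By conditional independence, these variances add within a delivery. Hence

$$\mathbb E[(Y_{n+1}-Y_n)^2\mid\mathcal F_n]\le\mathbb E[V_{n+1}-V_n\mid\mathcal F_n],$$

and summing over $n$ gives $\operatorname{Var}Y_\infty\le\mathbb EV_\infty$.

At the end no tickets remain, and a level-$j$ call contributes $v\cdot w\,G_j(y)(Q_{j,\ell}f(y))^2$ to $V_\infty$. Totals never decrease, so $v\le\widehat\gamma_{j-1}(1)/N$. Summing over calls gives the claim. ∎

Let $Y^\ell$ be the process for $\varphi=G_\ell/Z_\ell$, which starts at $1$. For $\beta\in(0,\frac12]$, define

$$\zeta=\inf\{n:\ |Y^\ell_n-1|>\beta\text{ for some }\ell\le J\},\qquad b=2c/N .$$

**Lemma 10 (concentration along the run).** *Let $0\le f\le1$, and let $Y$ be the process for $\varphi=G_\ell f/Z_\ell$. At every step $n\le\zeta$, all item values lie in $[0,b]$. For $0<\eta\le\frac12$,*

$$\mathbb P\Big(\sup_{n\le\zeta}|Y_n-Y_0|>\eta\Big)\le2\psi(\eta).$$

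*In particular, $\mathbb P(\zeta<\infty)\le2J\psi(\beta)$.*

*Proof.* The quantity $Z_jY^j_{n-1}$ includes the weights of all level-$j$ calls launched before step $n$, delivered or not. Its other terms are nonnegative. It therefore bounds $S_j$ after step $n$, and so $S_j\le2Z_j$ at all steps $n\le\zeta$.

By (2), $0\le g_j\le c/Z_{j-1}$, and the same holds for $M_jg_j$. Since ticket and launch weights at level $j$ are at most $2Z_{j-1}/N$, all values lie in $[0,b]$.

For $|\lambda|\le1/(4J)$, set $\lambda_\ell=\lambda$ and $\lambda_j=e^{\lambda_{j+1}}-1$ for $j<\ell$. We have $x\le e^x-1\le x+x^2$ on $[-1,1]$, so backward induction gives

$$\lambda\le\lambda_j\le\lambda+4(\ell-j)\lambda^2,\qquad|\lambda_j|\le2|\lambda|\le\tfrac12 .\tag{5}$$

Define

$$\Pi_n=\prod_{\text{items}}\big(1+\lambda_j\,a/b\big),$$

where $j$ is the level of the item and $a$ is its value. All factors are positive up to step $\zeta$.

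Changes (L) and (T) preserve the conditional mean of the affected factor, because it is affine in $a$. For (R), we use

$$\mathbb E(1+x)^K=(1+x)^{\lfloor\alpha\rfloor}\big(1+(\alpha-\lfloor\alpha\rfloor)x\big)\le e^{\alpha x}\qquad(x>-1).$$

Together with convexity and $a/b\in[0,1]$, this gives

$$\mathbb E\big(1+\lambda_{j+1}a'/b\big)^K\le e^{\lambda_{j+1}a/b}\le1+(e^{\lambda_{j+1}}-1)\,a/b=1+\lambda_ja/b .$$

By conditional independence, $\Pi_{n\wedge\zeta}$ is a positive supermartingale.

Next, (5) and the inequality $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$ give

$$b\log\Pi_n\ge(\lambda-\lambda^2)Y_n,\qquad b\log\Pi_0\le\big(\lambda+4(J-1)\lambda^2\big)Y_0 .$$

Since $0\le Y_0\le1$, it follows that for $n\le\zeta$,

$$b\log(\Pi_n/\Pi_0)\ge(\lambda-\lambda^2)(Y_n-Y_0)-4J\lambda^2 .$$

Take $\lambda=\pm\eta/(12J)$. If $\pm(Y_n-Y_0)>\eta$, the right side is at least

$$\frac{\eta^2}{16J}-\frac{\eta^2}{36J}\ge\frac{\eta^2}{30J}.$$

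The maximal inequality for nonnegative supermartingales bounds the probability of each sign by $\exp(-\eta^2/(30Jb))=\psi(\eta)$. Applying this to each $Y^\ell$ with $\eta=\beta$ gives the last claim. ∎

### A.2 Proof of Theorem 1 and Corollary 2

Part (a) follows from Lemma 8.

For (b), put $u_{j,\ell}=Q_{j,\ell}1/Z_\ell$, so that $\gamma_j(u_{j,\ell})=1$ and $u_{j,j}=1/Z_j$. For the given schedule, define

$$\kappa_*=\sup\big\{\operatorname{Var}\widehat\gamma_j(g):\ 1\le j\le\ell\le J,\ |g|\le u_{j,\ell}\big\}.$$

This is finite because the weights are bounded.

Take such $j,\ell,g$. For $i\le j$, let $h_i=Z_{i-1}G_i(Q_{i,j}g)^2$. Since $|Q_{i,j}g|\le u_{i,\ell}$, definition (2) gives $0\le h_i\le c\,u_{i,\ell}$. Thus $\widehat\gamma_i(h_i)$ has mean $\gamma_i(h_i)\le c$ and variance at most $c^2\kappa_*$. Also, $\widehat\gamma_{i-1}(1)/Z_{i-1}$ has mean one and variance at most $\kappa_*$.

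Lemma 9 and the Cauchy–Schwarz inequality now give

$$N\operatorname{Var}\widehat\gamma_j(g)\le\sum_{i\le j}\big(\gamma_i(h_i)+c\kappa_*\big)\le cJ(1+\kappa_*).\tag{6}$$

Taking the supremum yields $\kappa_*\le\kappa$. For $j=\ell=J$ and $g=f/Z_J$, we have $\sum_i\gamma_i(h_i)=\sigma^2(f)\le cJ$. Part (b) follows from (6) and the identity $cJ(1+\kappa)/N=\kappa$.

For (c), apply Lemma 10 with $\beta=\eta$. Outside an event of probability at most $(2J+2)\psi(\eta)$, both $\widehat\gamma_J(f)/Z_J$ and $\widehat\gamma_J(1)/Z_J$ lie within $\eta$ of their means. The claim then follows from

$$\widehat\pi(f)-\pi_J(f)=\Big(\frac{\widehat\gamma_J(f)}{Z_J}-\pi_J(f)\Big)+\widehat\pi(f)\Big(1-\frac{\widehat\gamma_J(1)}{Z_J}\Big).\tag{7}$$

For (d), let $\bar f=f-\pi_J(f)$. On $\{\zeta=\infty\}$, the squared error is at most $(1-\beta)^{-2}(\widehat\gamma_J(\bar f)/Z_J)^2$. The complement contributes at most $8J\|f\|_\infty^2\psi(\beta)=o(1/N)$ to its expectation. Apply (a) and (b) to a multiple of $\bar f$, let $N\to\infty$, and then let $\beta\to0$. None of the bounds depends on the schedule.

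*Corollary 2.* For each model in $\mathcal A$, construct a run that always uses that model. It copies the tuned run until their choices first differ, and then finishes under any fixed schedule. This run satisfies Assumptions 1 and 2, and it coincides with the tuned run whenever that model is chosen. A union bound over $\mathcal A$ completes the proof. ∎

### A.3 Proof of Theorem 3

Let $E$ be the event that $\zeta=\infty$ and that

$$|\widehat\gamma_J(g)/Z_J-\pi_J(g)|\le\eta\qquad\text{for }g\in\{1,\ f,\ \mathbf 1\{\Lambda>\tau\}\}.$$

Lemma 10 gives the stated bound on $\mathbb P(E^c)$.

*Work.* When a level-$(j+1)$ ticket is launched, no ticket of level at most $j$ is waiting. At that moment $Y^j$ consists of $S_j/Z_j$ and the values of at most $W$ undelivered calls. On $E$, therefore,

$$S_j/Z_j\ge1-\beta-Wb=s .$$

Also $S_0=Z_0=1$. Hence on $E$ every level-$j$ call has $v\ge sZ_{j-1}/N$. For bounded $\varphi\ge0$, Lemma 8 gives

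$$\mathbb E\Big[\mathbf 1_E\sum\varphi(y)\Big]\le\frac{N}{sZ_{j-1}}\,\mathbb E\sum v\,\varphi(y)=\frac Ns\,\pi_{j-1}(M_j\varphi),$$

where both sums run over level-$j$ calls. Monotone convergence removes the boundedness condition. Taking $\varphi=D_j$ and summing over $j$ completes (a).

*Delivery times.* Follow the ancestry of a call with output $y$ from time zero to its delivery. At each moment, some member of that line is either running or waiting as a ticket. The running time totals $\Lambda(y)$.

A ticket waits only while all workers are busy, and the time during which all workers are busy is at most $B$. The call is therefore delivered by time $\Lambda(y)+B$. Part (c) follows from (a) with $\varphi=\mathbf 1\{\Lambda>\tau\}$ and Markov's inequality.

*Deadline.* If $T\ge B+\tau$, every final particle missing at time $T$ has $\Lambda>\tau$. On $E$, their total weight divided by $Z_J$ is thus some $R\le\pi_J(\Lambda>\tau)+\eta$.

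Apply (7) to $\widehat\gamma_J^T$ and $\widehat\pi^T$. The first term lies in $[-\eta-R,\eta]$ and the second in $[-\eta,\eta+R]$. Their sum has modulus at most $2\eta+R$, which proves (b). ∎

### A.4 Proof of Theorem 4

*Upper bound.* Apply Theorem 3 with $\eta=\delta/4$ and $\beta=\frac14$. The choice of $N$ gives

$$\psi(\eta)\le e^{-5.2},\qquad\psi(\beta)\le e^{-5.2/\delta^2}\le(eJ)^{-5.2}.$$

Thus $\mathbb P(E^c)\le8e^{-5.2}<\frac1{20}$. Also $s\ge\frac34-\frac2{5000}>\frac57$, so Markov's inequality gives $\mathbb P(E,\ B>7Nm/W)\le\frac15$.

With probability at least $\frac34$, the error at time $7Nm/W+\tau$ is therefore at most $3\eta+\delta/4=\delta$. This proves (4).

*Lower bound $\tau$.* Take $G_j\equiv1$. With probability $3\delta$, a level-1 call takes time $\tau$ and returns a fixed unknown bit. Otherwise it takes time zero and returns $0$. Later calls take time zero and copy the bit, and $f$ reads it.

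Both values of the unknown bit give models in the class: the stability constant is $1$, the pass time is $3\delta\tau\le m$, and $\Lambda\le\tau$. The two answers differ by $3\delta$, while the observations before time $\tau$ have the same law. Hence $T^\star\ge\tau$.

*Lower bound from work.* We use a standard two-point argument. Let every call take time $m/J$, so that $\Lambda=m\le\tau$ at level $J$. Put $p=2/c\le\frac12$, and define $\Delta>0$ by

$$\Big(\frac{1+\Delta}{1-\Delta}\Big)^J=\frac{1+3\delta}{1-3\delta}\le2 .$$

Then $\Delta\le3\delta\le\frac13$ and $\Delta\le\operatorname{artanh}(3\delta)/J\le10\delta/(3J)$.

A level-1 call draws a uniform sign $\theta$, which its descendants inherit. Under the hypothesis $\omega\in\{-1,1\}$, every call draws a fresh $G_j$ from the Bernoulli law with mean $p(1+\omega\theta\Delta)$. We have

$$Q_{j,\ell}1\le(p(1+\Delta))^{\ell-j},\qquad Z_\ell/Z_{j-1}\ge(p(1-\Delta))^{\ell-j+1}.$$

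The stability constant is thus at most $2/p=c$, and both models lie in the class.

For $f=\mathbf 1\{\theta=1\}$, the answer is $(1+3\omega\delta)/2$. A $\delta$-accurate algorithm therefore identifies $\omega$ with error probability at most $\frac14$ under each hypothesis. The laws of its observations have total variation distance at least $\frac12$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $\frac12$.

The divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. A completed call thus contributes at most

$$\frac{4p^2\Delta^2}{(2p/3)(1/3)}=18p\Delta^2\le\frac{400\,\delta^2}{cJ^2}.$$

Runtimes are deterministic, so unfinished calls reveal nothing. At most $WTJ/m$ calls finish by time $T$. The chain rule for divergence gives

$$\frac{WTJ}{m}\cdot\frac{400\,\delta^2}{cJ^2}\ge\frac12,$$

which is the claimed bound. ∎

### A.5 Proof of Theorem 5 and Corollary 6

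Call a step *slow* if its runtime is at least $q$, and let $p=F([q,\infty))$. Draw independent fair bits $a_1,\dots,a_J$, which specify the model. States below level $J$ record only runtimes. A final state also carries a bit, which is $a_j$ if step $j$ was its only slow step and is $0$ if it had no slow step or several. Let $f$ read this bit. Then

$$\pi_J(f)=p'\sum_{j=1}^Ja_j,\qquad p'=p(1-p)^{J-1}\ge p/e .$$

Let $T=Jq/(4L)$, and let $t_j$ be the length of time in $[0,T]$ for which level $j$ is open. Since $\sum_jt_j\le LT$, at most $J/4$ levels have $t_j\ge q$. The set

$$I=\{j\le J-L:\ t_j<q\}$$

therefore has at least $J/2$ elements.

All levels up to $J-L$ close before level $J$ opens, and only level-$J$ calls depend on the bits. So $I$ is independent of the bits. No slow call at a level in $I$ ever returns, so no observation depends on $(a_j)_{j\in I}$. Given the observations, the algorithm's randomness and the other bits, these bits remain independent and fair.

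A sum of $r$ fair bits takes any one value with probability at most $r^{-1/2}$. An interval of length $2\delta$ contains at most $2\delta/p'+1$ possible values of $\pi_J(f)$. Averaged over the bits, the success probability is thus at most

$$\Big(\frac{2\delta}{p'}+1\Big)\sqrt{\frac2J}\le\frac{e\sqrt2}{10}+\sqrt{\frac2J}<\frac34 .$$

Some choice of bits has success probability below $\frac34$, which proves the theorem.

*Corollary 6.* These models have $c=1$, so (4) is $O(m+\tau)$ whenever $\mathbb P(\Lambda>\tau)\le\delta/4$. Put $p=20\delta/\sqrt J$, which is at most $1/J$.

For (a), $m=J$ and $\mathbb P(\Lambda>\tau)\le2^Je^{-\tau/2}$, so $\tau=2J+2\log(4/\delta)$ suffices. Theorem 5 applies with $q=\log(1/p)\ge\frac12\log(1/\delta)$.

For (b), let a call take time $1/p$ with probability $p$, and time $1$ otherwise. Then $m\le2J\le2/p$. Two or more slow steps have probability at most $(Jp)^2/2=200J\delta^2\le\delta/4$, so $\tau=J+1/p\le2/p$ suffices. Algorithm 1 needs time $O(1/p)$, whereas Theorem 5 with $q=1/p$ requires more than $J/(4Lp)$. ∎

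### A.6 Proof of Proposition 7

We use the following features of the sampler of Herold et al.

- Draws made while the history has fewer than $k$ members come from the prior and have parent weight one.
- Later proposals are Gaussian mixtures centered on the archive, with weights proportional to parent weight times kernel value.
- The component variance is a fixed positive linear combination of the weighted archive variance and the jitter.
- A candidate uses a bounded number of Gaussian attempts. It is retried only after leaving $[0,1]$ or when its proposal-time denominator is below $10^{-12}$. It falls back to the prior only after repeatedly leaving $[0,1]$.
- A posterior weight is the kernel value divided by a mixture of the prior and reconstructed proposals, in which the prior's share is bounded below by a positive constant.

*The first archive.* All $W$ initial draws come from the prior. With probability tending to one, at least $W/3$ are fast and every slow one has $\rho\ge W^{-5/4}$.

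At time $1$ the archive consists of the $k$ draws nearest to $\frac14$. Centered at $\frac14$ and rescaled by $W$, they converge in law to the $k$ points nearest the origin of a unit-rate Poisson process. Fix $\xi>0$. There is then a constant $A$ such that, for large $W$ and with probability at least $1-\xi$, the archive lies within $A/W$ of $\frac14$ and has diameter at least $1/(AW)$. We work on these events, and constants below may depend on $A$.

*The second round.* The archive's kernel values lie in $[e^{-2},1]$, so its mixture weights are bounded below. Every proposal at time $1$ thus has component standard deviation of order $1/W$. Its density is at least $aW$ within $1/W$ of $\frac14$, for some $a>0$.

A first attempt in that window is not retried. Each of the at least $W/3$ proposals therefore has conditional probability at least $2aW^{-3/4}$ of giving $\rho\le W^{-7/4}$ in the fast half. With probability tending to one, at least $k$ of them do. From time $2$ onward the $k$-th smallest discrepancy is at most $W^{-7/4}$, so none of the slow results arriving at time $3$ enters the archive.

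*No return to the slow half.* Until a new candidate falls in the slow half, the archive stays within $A/W$ of $\frac14$ and the component variance is $O(W^{-2})$. For large $W$, such a candidate requires a Gaussian perturbation of modulus above $\frac15$. This has probability $O(e^{-a'W^2})$ per candidate, for some $a'>0$. There are at most $W(e^W+1)$ candidates, so with probability tending to one it never happens.

*The estimate.* The reporting bandwidth is at most $W^{-7/4}$, so each slow particle has kernel value at most $e^{-W/2}$. Their total posterior weight is $O(We^{-W/2})$.

The best particle lies in the fast half and has kernel value at least $e^{-1/2}$. The jitter bounds its denominator by $O(W^2)$. The estimated mass of the slow half is therefore $O(W^3e^{-W/2})$. Since $\xi$ was arbitrary, this mass tends to zero in probability. ∎
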